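# Tight Bounds for Actively Learning ELI Queries under DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much interaction is needed to learn an ELI query (ELIQ) under a DL-Lite ontology $\mathcal O$ in Angluin's model. Suppose that the target has at most $n$ atoms over $\sigma$ symbols, that the learner knows $n$ and a satisfiable conjunctive query that implies the target (a seed), and that it may pose $w$ queries per round. If computation is unrestricted, then $\Theta(\lceil n\log\sigma/\log(w+1)\rceil)$ rounds are necessary and sufficient in the worst case. The lower bound holds even with equivalence queries and comes from an exponentially long containment chain of small ELIQs. The upper bound uses only membership queries of polynomial size and also covers role inclusions. In polynomial time, $O(n\log(n\sigma s))$ membership queries suffice for a seed of size $s$. Without role inclusions, we also show that the optimal worst-case sizes of frontiers and of unique characterizations are $\Theta(n^2(n+|\mathcal O|))$ and $\Theta(n(n+|\mathcal O|))$.

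## 1 Introduction

A domain expert who cannot write a description logic (DL) query can often still say whether it should return a given individual on given data. Angluin's framework of exact learning [1] turns such judgments into a method for constructing the query. The usual goal is a learner that runs in polynomial time. When the answers come from a person, however, it matters a great deal how many questions are asked, and whether they can be handed over in a few large batches.

Exact learning has been studied for DL ontologies [13] and for queries under ontologies [8,9]. Ten Cate and Dalmau showed that, without an ontology, ELI queries (ELIQs) are learnable in polynomial time from membership queries [7]. Funk, Jung, and Lutz extended this to DL-Lite ontologies [10], and later to dialects with role inclusions or restricted functionality [11]. Their algorithms repeatedly generalize a hypothesis and then minimize it atom by atom. For a target with $n$ atoms over $\sigma$ symbols, the analysis in [10] allows about $n^2\sigma$ such steps, each with polynomially many queries. The purpose of this paper is to find out how far the bounds of [10] can be improved.

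We first recall the setting. The learner knows an ontology $\mathcal O$ and a signature $\Sigma$ that contains the symbols of $\mathcal O$. An oracle knows a target ELIQ $q_T$ over $\Sigma$ that is satisfiable w.r.t. $\mathcal O$. A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(a)$ for an ABox $\mathcal A$ and an individual $a$. An *equivalence query* proposes a hypothesis. The oracle either accepts it or returns a pair $(\mathcal A,a)$ of its choice on which hypothesis and target differ. As in [10], the learner starts from a *seed*, that is, a satisfiable conjunctive query (CQ) that implies $q_T$ under $\mathcal O$. It can compute a seed itself if $\mathcal O$ has no concept disjointness constraints, and otherwise obtains one from a single equivalence query. A learner has *width* $w$ if it works in rounds, submitting at most $w$ queries in each round before it sees their answers.

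Our main result is that, with unrestricted computation and $n$ known, the optimal worst-case number of rounds is
$$\Theta\left(\left\lceil \frac{n\log\sigma}{\log(w+1)}\right\rceil\right).$$
The lower bound allows ABoxes of any size and equivalence queries with arbitrary CQs. The ontology that it uses is a hierarchy of concept names, and it is empty for $\sigma=4$. In particular, a learner with polynomially many queries per round needs $\Omega(n/\log n)$ rounds even without an ontology. For single membership queries, a counting argument would give the lower bound. The point is that equivalence queries do not help in the worst case, and that a batch of $w$ queries is worth only $O(\log(w+1))$ single ones. The reason is that $\sigma^{\Omega(n)}$ of the $\sigma^{O(n)}$ possible targets can lie on one containment chain, where learning amounts to binary search.

The matching upper bound needs a new algorithm, which builds the target atom by atom and never retracts an atom. It finds each atom by one search in a monotone sequence of ABoxes. With a seed of size $s$, it runs in polynomial time and uses $O(n\log(n\sigma s))$ membership queries. A slower way of performing the searches brings this down to $O(n\log\sigma)$. The algorithm also handles role inclusions, though we do not treat the compound right-hand sides or the functional roles of [11]. We know of no earlier near-linear bound for ELIQs, even for the empty ontology.

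Several ingredients come from earlier work. Arias and Khardon constructed exponentially long subsumption chains of function-free clauses [2]; our chains consist of trees, and their length is optimal up to a constant factor in the exponent. Parallel exact learning was studied by Bshouty and Cleve [5], and our passage from chains to rounds is the usual argument for parallel search in an ordered list [16]. The algorithm uses copies of an individual that each lack one atom. This device is taken from the gap and frontier constructions in [15,7], and our treatment of anonymous successors follows [10]. The slower search is an instance of halving [1,14].

We also settle the sizes in the other two main results of [10]. These state that ELIQs have polynomial *frontiers* (complete sets of strict generalizations) and polynomial unique characterizations by data examples; see [12] for further applications. Lemma 4 of [10] bounds the number of variables in a frontier of $q$ by $|\mathrm{sig}(q)|\cdot v^3(v+1)(\|\mathcal O\|+1)$, where $v$ is the number of variables of $q$. For the DL-Lite dialect of that paper, we show that the optimal worst-case bounds are $\Theta(n^2(n+|\mathcal O|))$ atoms for frontiers and $\Theta(n(n+|\mathcal O|))$ assertions for characterizations.

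Proofs that are not given in the main text are in the appendix.

## 2 Preliminaries

**Ontologies and ABoxes.** We work over a finite signature $\Sigma$ of concept and role names and set $\sigma=\max(2,|\Sigma|)$. Logarithms are binary. A *role* is a role name $r$ or its inverse $r^-$. A *basic concept* is $\top$, a concept name, or $\exists R$ for a role $R$. A *DL-Lite ontology* $\mathcal O$ is a finite set of axioms $B_1\sqsubseteq B_2$, $B_1\sqcap B_2\sqsubseteq\bot$, and $R_1\sqcap R_2\sqsubseteq\bot$, with basic concepts $B_i$ and roles $R_i$. A *DL-Lite$^{\mathcal H}$ ontology* may also contain role inclusions $R_1\sqsubseteq R_2$. We write $|\mathcal O|$ for the number of axioms. The semantics is standard [3,6], and satisfiability always refers to $\mathcal O$.

An *ABox* $\mathcal A$ is a finite set of assertions $B(a)$ and $R(a,b)$, and $\mathrm{ind}(\mathcal A)$ is its set of individuals. We identify $R(a,b)$ with $R^-(b,a)$. Assertions $\exists R(a)$ are only a convenience. Before an ABox or query is passed to the oracle or returned, each of them is replaced with $R(a,b)$ for a fresh $b$.

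**Queries.** We view a unary CQ as an ABox with a distinguished *root*, and then speak of atoms and variables. It is an *ELIQ* if its role atoms form an undirected tree on its variables, without loops or parallel edges. We also write ELIQs as ELI concepts. The number of atoms of $q$ is $|q|$, and $q_y$ is the subtree of $q$ rooted at $y$. We say that $q$ *holds in* $(\mathcal A,a)$ if $\mathcal A,\mathcal O\models q(a)$. We write $q\subseteq_{\mathcal O}q'$ if $q'$ holds wherever $q$ does or, equivalently, if $q'$ holds at the root of $q$. Containment in both directions is written $q\equiv_{\mathcal O}q'$.

**Closure.** The preorder $\vdash$ on assertions is given by

- $B(a)\vdash B'(a)$ if $\mathcal O\models B\sqsubseteq B'$;
- $R(a,b)\vdash S(a,b)$ if $\mathcal O\models R\sqsubseteq S$;
- $R(a,b)\vdash B(a)$ if $\mathcal O\models \exists R\sqsubseteq B$.

We read $\vdash$ as 'implies'. It is decidable in polynomial time [3]. The closure of $\mathcal A$ under $\vdash$ is $\mathrm{cl}(\mathcal A)$. Images and preimages of closed sets under maps on individuals are closed. For a set $X$ of assertions, let
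$$\mathcal A\ominus X=\{\beta\in\mathcal A\mid \beta\not\vdash\gamma\text{ for all }\gamma\in X\}.$$
If $\mathcal A$ is closed, then this is the largest closed subset of $\mathcal A$ that is disjoint from $X$.

**Universal Model.** Let $\mathcal A$ be satisfiable. A *trace* is a word $aR_1\cdots R_m$ with $a\in\mathrm{ind}(\mathcal A)$ and $m\ge0$ such that $\exists R_1(a)\in\mathrm{cl}(\mathcal A)$ if $m\ge1$, and $\mathcal O\models\exists R_i^-\sqsubseteq\exists R_{i+1}$ for $1\le i<m$. It is *anonymous* if $m\ge1$. Put
$$\mathcal U_{\mathcal A}=\mathrm{cl}(\mathcal A\cup\{R(t,tR)\mid tR\text{ a trace}\}).$$
The restriction of $\mathcal U_{\mathcal A}$ to $\mathrm{ind}(\mathcal A)$ is $\mathrm{cl}(\mathcal A)$. The tree of traces below an element depends only on the concept assertions of that element. A *homomorphism* is a map that preserves all assertions. We use the following standard facts throughout.

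**Lemma 1.** *Let $\mathcal A$ be satisfiable.*

1. *A CQ $q$ holds in $(\mathcal A,a)$ iff some homomorphism from $\mathrm{cl}(q)$ to $\mathcal U_{\mathcal A}$ maps the root to $a$.*
2. *If $g$ is a homomorphism from an ABox $\mathcal A'$ to $\mathcal U_{\mathcal A}$, then $\mathcal A'$ is satisfiable, and setting $g(tR)=g(t)R$ extends $g$ to a homomorphism from $\mathcal U_{\mathcal A'}$ to $\mathcal U_{\mathcal A}$.*

**Seeds.** A *seed* is a satisfiable CQ $q^0$ with $q^0\subseteq_{\mathcal O}q_T$. Seeds are obtained essentially as in [10,11]. If $\mathcal O$ contains some $B_1\sqcap B_2\sqsubseteq\bot$, then any counterexample to the hypothesis $B_1\sqcap B_2$ is a seed. Otherwise, let $r_1,\dots,r_m$ be the satisfiable role names. Take the variables $i\in\mathbb Z_{2m+1}$, all atoms $r_j(i,i+j)$, and all atoms $B(i)$ with $B$ satisfiable. There are no loops or parallel edges, so this CQ is satisfiable, and every satisfiable ELIQ maps into it at any root. It is thus a seed of size $O(\sigma^2)$.

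## 3 Constructing Long Chains of ELIQs

We show that small ELIQs form exponentially long chains, and derive the lower bound from this. For $k\ge1$, let
$$\Sigma_k=\{r,P_0,P_1,A_1,\dots,A_k\},\qquad \mathcal O_k=\{A_{j+1}\sqsubseteq A_j\mid 1\le j<k\},$$
where $r$ is the only role name. Note that $\mathcal O_1$ is empty.

**Theorem 1.** *Let $k,m\ge1$ and $N=(k+1)^m$. There are ELIQs $q_1,\dots,q_N$ over $\Sigma_k$, each with at most $14m$ atoms, such that $q_i\subseteq_{\mathcal O_k}q_j$ iff $i\ge j$.*

We write a number with $m$ digits along a path. At each position, a side branch absorbs all numbers that first become smaller at that position. The path alternates between $r$ and $r^-$, so a tail of any length can be folded onto one edge and the side branches have constant size. The colors $P_0,P_1$ prevent unwanted folding of the path onto itself.

Formally, let $A_0=\top$, and let $R_i$ be $r$ for odd $i$ and $r^-$ for even $i$. Put
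$$c_i=P_{\lfloor i/2\rfloor\bmod 2},\qquad D=P_0\sqcap P_1\sqcap A_k,\qquad E_i=\exists R_i.(D\sqcap\exists R_{i+1}.D).$$
For a word $d=d_1\cdots d_m\in\{0,\dots,k\}^m$, set $C^d_{m+1}=\top$ and
$$C^d_i=\exists R_i.(c_i\sqcap A_{d_i}\sqcap C^d_{i+1})\ \sqcap\ \exists R_i.(c_i\sqcap A_{d_i-1}\sqcap E_{i+1}),$$
omitting the second conjunct if $d_i=0$. Each position contributes at most $3+3+8=14$ atoms to $C^d_1$. Theorem 1 thus follows from the next lemma.

**Lemma 2.** *$C^d_1\subseteq_{\mathcal O_k}C^{d'}_1$ iff $d\ge d'$ in the lexicographic order.*

On a chain, a membership query can only compare the target with a threshold. The oracle can answer an equivalence query so that it reveals hardly more.

**Theorem 2.** *Let $n\ge14$, $\sigma\ge4$, and $w\ge1$. Consider a possibly randomized learner of width $w$ under $\mathcal O_{\sigma-3}$ that uses membership queries and equivalence queries with arbitrary CQs. For every $t$, there are a target ELIQ over $\Sigma_{\sigma-3}$ with at most $n$ atoms, a seed, and a truthful oracle for which the learner succeeds within $t$ rounds with probability at most*
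$$(2w+1)^t\big/(\sigma-2)^{\lfloor n/14\rfloor}.$$
*In particular, a deterministic learner needs at least $\lfloor n/14\rfloor\log(\sigma-2)/\log(2w+1)$ rounds in the worst case.*

## 4 Learning ELIQs Atom by Atom

The main result of this section is as follows.

**Theorem 3.** *Let $\mathcal O$ be a DL-Lite$^{\mathcal H}$ ontology. Given a seed with $s$ atoms, a satisfiable target ELIQ with $n$ atoms can be learned*

1. *in polynomial time with $O(n\log(n\sigma s))$ membership queries;*
2. *with $O(n\log\sigma)$ membership queries of polynomial size, if computation time is not restricted.*

*Both learners are deterministic, and neither needs to know $n$.*

Let $Q=\mathrm{cl}(q_T)$, let $x_T$ be the root of $q_T$, and let $x$ be the root of the seed. A *match* in an ABox $H$ is a homomorphism $h:Q\to\mathcal U_H$ with $h(x_T)=x$.

The learner maintains a large ABox $H$ that has a match, and inside it a small ELIQ $p$ with root $x$ that no match can avoid. To make this precise, call a homomorphism $e:p\to Q$ a *section* of a match $h$ if $e(x)=x_T$ and $h\circ e$ is the identity. The atoms of $p$ are ordered by the time at which they were added, starting with $\top(x)$.

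**Definition 1.** *A* state *is a pair $(H,p)$ of a closed satisfiable ABox $H$ and an ELIQ $p\subseteq H$ with root $x$ such that*

- *(S1) there is a match in $H$;*
- *(S2) every match in $H$ has a section;*
- *(S3) no atom of $p$ is implied by an earlier one;*
- *(S4) if $\alpha\in p\setminus\{\top(x)\}$ and $\beta\in H$ have the same arity and $\beta\vdash\alpha$, then $\alpha\vdash\beta$.*

Clearly, $(\mathrm{cl}(q^0),\{\top(x)\})$ is a state. The last two conditions keep the learner from spending queries on the many consequences of a single atom.

**Lemma 3.** *If $(H,p)$ is a state, then $q_T\subseteq_{\mathcal O}p$ and $|p|\le3n+1$.*

It therefore suffices to extend $p$ by one atom whenever $p\not\subseteq_{\mathcal O}q_T$. A first attempt is to delete assertions around $p$ until the last match disappears, and to add the assertion that was deleted last. This need not preserve (S2). A match may send many variables to the same $y\in\mathrm{ind}(p)$, and the variable that needs the assertion may lie in no section. We first provide other places for such variables.

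**Splitting.** For $y\in\mathrm{ind}(p)$, let $\Gamma_y$ consist of the concept atoms $B(y)\in p\setminus\{\top(x)\}$ and the role atoms $R(y,z)\in p$ with $z$ a child of $y$. For each such $y$, introduce fresh individuals

- $y^+$, a complete copy of $y$;
- $y^\alpha$ for each $\alpha\in\Gamma_y$, a copy that lacks $\alpha$;
- $y^R$ for each $\exists R(y)\in H$, a named copy of the trace $yR$.

Let $\pi$ be the identity on $\mathrm{ind}(H)$, and set $\pi(y^+)=\pi(y^\alpha)=y$ and $\pi(y^R)=yR$. The set $X$ of *forbidden* assertions contains, for all $y\in\mathrm{ind}(p)$,

- $B(y^\alpha)$ for each $\alpha=B(y)\in\Gamma_y$;
- $R(y^\alpha,z)$, $R(y^\alpha,z^+)$, and $R(y,z^+)$ for each $\alpha=R(y,z)\in\Gamma_y$.

With $\beta$ ranging over assertions about old and fresh individuals, put
$$H^*=\{\beta\mid\pi(\beta)\in\mathcal U_H\}\ominus X.$$
This ABox is closed, and its restriction to $\mathrm{ind}(H)$ is $H$. By Lemma 1, it is satisfiable and $\pi$ extends to a homomorphism $\mathcal U_{H^*}\to\mathcal U_H$.

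**Deleting.** An assertion is *open* if it belongs to $H\setminus\mathrm{cl}(p)$ and mentions an individual of $p$. In particular, assertions that mention a fresh individual are not open. List the open assertions as $\gamma_1,\dots,\gamma_m$ so that $i<j$ whenever $\gamma_i\vdash\gamma_j$ and $\gamma_j\not\vdash\gamma_i$. For $0\le i\le m$, let
$$K_i(H)=H^*\ominus\{\gamma_1,\dots,\gamma_i\}.$$
These ABoxes are closed and satisfiable, and they contain $p$. The next lemma is the core of the algorithm.

**Lemma 4.** *Let $(H,p)$ be a state.*

1. *There is a match in $K_0(H)$.*
2. *If there is a match in $K_i(H)$, then $(K_i(H),p)$ is a state.*
3. *If there is a match in $K_{i-1}(H)$ but none in $K_i(H)$, then $(K_{i-1}(H),p\cup\{\gamma_i\})$ is a state.*

**Iterating.** A match may survive the deletion of all open assertions, because it can reach the rest of $H$ through the fresh copies. In that case we split again. Each repetition makes this detour one step longer, so it eventually exceeds the depth of the target.

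The ABoxes $K_i(H)$ are defined for every closed satisfiable $H\supseteq p$. Keeping $p$ fixed, set $H_0=H$ and $H_{t+1}=K_{m_t}(H_t)$, where $m_t$ is the number of open assertions of $H_t$. The *search sequence* $\mathcal A_0,\mathcal A_1,\dots$ of $(H,p)$ is
$$K_0(H_0),\dots,K_{m_0}(H_0),\ K_0(H_1),\dots,K_{m_1}(H_1),\ \dots$$
Each member maps to the universal model of its predecessor, by inclusion or by $\pi$, and $x$ is fixed. Hence the indices $j$ for which a given ELIQ holds in $(\mathcal A_j,x)$ form an initial segment.

**Lemma 5.** *If $q$ is an ELIQ with $p\not\subseteq_{\mathcal O}q$, then $q$ does not hold in $(H_{|q|+1},x)$.*

We can now state the algorithm.

> **Algorithm 1.** Learning ELIQs from a seed $q^0$ with root $x$
>
> 1. Set $H:=\mathrm{cl}(q^0)$ and $p:=\{\top(x)\}$.
> 2. Ask whether $q_T$ holds in $(p,x)$. If so, return $p$.
> 3. In the search sequence of $(H,p)$, find the least $j$ such that $q_T$ does not hold in $(\mathcal A_j,x)$.
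> 4. Let $\gamma$ be the open assertion deleted in passing from $\mathcal A_{j-1}$ to $\mathcal A_j$. Set $H:=\mathcal A_{j-1}$ and $p:=p\cup\{\gamma\}$, and go to Step 2.

By Lemma 5, the index $j$ exists and $\mathcal A_j=K_i(H_t)$ for some $t\le n$. Repeated use of Point 2 of Lemma 4 shows that $(H_t,p)$ is a state. Point 1 then gives $i\ge1$, and Point 3 shows that Step 4 produces a state. By Lemma 3, the algorithm stops after at most $3n$ extensions and returns some $p\equiv_{\mathcal O}q_T$. The following lemma completes the proof of Theorem 3.

**Lemma 6.** *Each execution of Step 3 can be carried out in polynomial time with $O(\log(n\sigma s))$ membership queries. Without a time bound, all executions together can be carried out with $O(n\log\sigma)$ membership queries of polynomial size.*

Together with Theorem 2, this determines the number of rounds.

**Corollary 1.** *Let $n\ge14$, $\sigma\ge4$, and $w\ge1$. Consider deterministic learners of width $w$ that are given $n$ and a seed and have no time bound. In the worst case over ontologies, seeds, and targets with at most $n$ atoms over $\sigma$ symbols, the optimal number of rounds is $\Theta(\lceil n\log\sigma/\log(w+1)\rceil)$. This holds for DL-Lite and for DL-Lite$^{\mathcal H}$, and both for membership queries of polynomial size alone and for unrestricted membership and CQ equivalence queries.*

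*Proof.* The lower bound is Theorem 2. For the upper bound, let $\ell=\lfloor\log(w+1)\rfloor$. One round simulates $\ell$ steps of the second learner from Theorem 3 by submitting the at most $2^\ell-1\le w$ queries that it might ask in these steps. We only follow sequences of answers that some admissible target produces, so all these queries have polynomial size. ∎

## 5 Bounding the Size of Frontiers

We now turn to frontiers and characterizations, in the dialect of [10]. A *frontier* of an ELIQ $q$ w.r.t. $\mathcal O$ is a finite set $\mathcal F$ of ELIQs such that

- $q\subseteq_{\mathcal O}F\not\subseteq_{\mathcal O}q$ for all $F\in\mathcal F$;
- for every ELIQ $q'$ with $q\subseteq_{\mathcal O}q'\not\subseteq_{\mathcal O}q$, some $F\in\mathcal F$ satisfies $F\subseteq_{\mathcal O}q'$.

A *unique characterization* of $q$ is a finite set of examples $(\mathcal A,a)$, labeled as positive or negative, such that $q$ is, up to $\equiv_{\mathcal O}$, the only ELIQ that holds in all positive and in no negative examples.

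**Theorem 4.** *Let $\mathcal O$ be a DL-Lite ontology and $q$ a satisfiable ELIQ with $n$ atoms. One can compute in polynomial time a frontier of $q$ with $O(n^2(n+|\mathcal O|))$ atoms in total, and a unique characterization of $q$ with $O(n(n+|\mathcal O|))$ assertions in total.*

The construction is a variant of the one in [10], applied to the output of Algorithm 1. Let $\Sigma$ consist of the symbols of $q$ and $\mathcal O$, so that $\sigma=O(n+|\mathcal O|)$. Run the algorithm with $q$ as both target and seed, and let $p$ be the result. This takes polynomial time, since ELIQs can be evaluated in polynomial time under DL-Lite ontologies without role inclusions [4].

For $y\in\mathrm{ind}(p)$ and $\alpha\in\Gamma_y$, we define an ELIQ $F_\alpha$ with root $y^\alpha$, working upwards from the leaves of $p$. It consists of

- (a) $B(y^\alpha)$, for each $B(y)\in\mathrm{cl}(p)$ with $B(y)\not\vdash\alpha$;
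- (b) a fresh copy of $p$ and the atom $R(y^\alpha,z')$, for each $R(y,z)\in p$ with $R(y,z)\not\vdash\alpha$, where $z$ is a child or the parent of $y$ and $z'$ is its copy;
- (c) a fresh copy of $p$ and the atoms $R(y^\alpha,c)$ and $R(y',c)$, for each $\exists R(y)\in\mathrm{cl}(p)$ with $\exists R(y)\not\vdash\alpha$, where $c$ is fresh and $y'$ is the copy of $y$;
- (d) if $\alpha=R(y,z)$, the ELIQ $F_\beta$ and the atom $R(y^\alpha,z^\beta)$, for each $\beta\in\Gamma_z$.

Let $G_\alpha$ be the ABox obtained from $F_\alpha$ by identifying all copies of $p$ with $p$.

**Lemma 7.** *The set $\{F_\alpha\mid\alpha\in\Gamma_x\}$ is a frontier of $q$. The positive example $(p,x)$ and the negative examples $(G_\alpha,x^\alpha)$, $\alpha\in\Gamma_x$, uniquely characterize $q$.*

In the entire frontier, clauses (a)–(d) are applied once for each of at most $3n$ atoms $\alpha$. Apart from the nested $F_\beta$, each application creates $O(n+\sigma)$ copies of $p$ and $O(n+\sigma)$ further atoms. Each of the at most $3n$ negative examples contains at most one copy of $p$. Since $|p|\le3n+1$, Theorem 4 follows. Neither of its bounds can be improved.

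**Theorem 5.** *For all $n\ge1$ and $k\ge0$, there are a DL-Lite ontology with $k$ axioms and a satisfiable ELIQ $q$ with $2n$ atoms such that every frontier of $q$ has at least $n^2(n+k)$ atoms and every unique characterization of $q$ has at least $n(n+k)$ assertions.*

The answered queries of a learner that uses only membership queries, and computes its own seed, form a unique characterization of the target. Thus, although a near-linear number of queries suffices, their total size must be at least quadratic in the worst case.

## 6 Outlook

One gap remains. Our polynomial time learner uses an optimal number of queries when $n$ and $s$ are polynomial in $\sigma$. For a fixed signature and seed it uses $O(n\log n)$ queries, while the optimum without a time bound is $\Theta(n)$. We do not know whether $O(n)$ can be reached in polynomial time.

The chains of Section 3 rely on inverse roles, and the examples for Theorem 5 rely on a growing signature. It would be interesting to determine the optimal number of rounds for EL queries, and the optimal size of frontiers over a fixed signature. Another question is whether Algorithm 1 can be adapted to the restricted functional roles of [11].

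## A Proofs for Section 3

**Proof of Lemma 2.** In $C^d_1$, let $v_0$ be the root. Let $v_i$ and $s_i$ be the children of $v_{i-1}$ that come from the first and second conjunct of $C^d_i$, and let $f_i,g_i$ be the child and grandchild of $s_i$. We use primes for the variables of $C^{d'}_1$. In both ELIQs, every edge from depth $j-1$ to depth $j$ has role $R_j$. The case $d=d'$ is trivial, so let $i$ be the first position with $d_i\ne d'_i$.

Suppose that $d_i>d'_i$. We define a homomorphism from $C^{d'}_1$ to $\mathrm{cl}(C^d_1)$. Map the root and the parts for positions $1,\dots,i-1$ identically. Map $v'_i$ and, if present, $s'_i$ to $s_i$. This is possible since $s_i$ satisfies $c_i$ and all $A_j$ with $j\le d_i-1$. Map the descendants of $v'_i$ and $s'_i$ at depths $i+1,i+3,\dots$ to $f_i$, and those at depths $i+2,i+4,\dots$ to $g_i$. Concept atoms are preserved because $D$ implies all concept names. Role atoms are preserved because $R_{j+1}=R_j^-$ for all $j$. Hence $C^d_1\subseteq_{\mathcal O_k}C^{d'}_1$.

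Now suppose that $d_i<d'_i$ and that the containment holds. As $\mathrm{cl}(C^d_1)$ is a model of $\mathcal O_k$, there is a homomorphism $h$ from $C^{d'}_1$ to it with $h(v'_0)=v_0$. Let $1\le j\le i$ and assume $h(v'_{j-1})=v_{j-1}$. Then $h(v'_j)$ is one of $v_{j-2}$, $s_j$, $v_j$, as far as these exist. The variable $v_{j-2}$ does not satisfy $c_j$. The variable $s_j$ does not satisfy $A_{d'_j}$, since $d'_j\ge d_j$. Thus $h(v'_j)=v_j$. By induction $h(v'_i)=v_i$, but $v_i$ does not satisfy $A_{d'_i}$. ∎

**Proof of Theorem 2.** Take $q_1,\dots,q_N$ from Theorem 1 with $k=\sigma-3$ and $m=\lfloor n/14\rfloor$. The ELIQ $q_N$ is a seed for all of them. We fix the answer to each query as a function of the index $j$ of the target.

For a membership query, the indices $j$ with answer 'yes' form an initial segment of $\{1,\dots,N\}$.

For an equivalence query with hypothesis $q_H$, let $b$ be least with $q_b\subseteq_{\mathcal O_k}q_H$, and let $b=N+1$ if there is no such index. If $j>b$, return $q_b$ with its root, where $q_H$ holds and $q_j$ does not. If $j<b$, return $q_{b-1}$ with its root, where $q_j$ holds and $q_H$ does not. If $j=b$, give any fixed correct answer.

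As $j$ runs from $1$ to $N$, each answer changes at most twice. A round of $w$ queries therefore has at most $2w+1$ possible outcomes. For fixed random bits, the learner thus has at most $(2w+1)^t$ possible outputs within $t$ rounds. Each is equivalent to at most one $q_j$. Averaging over the random bits, some target is identified with probability at most $(2w+1)^t/N$. ∎

## B Proofs for Section 4

**Proof of Lemma 3.** Take a match $h$ in $H$ and a section $e$ of $h$. Then $e$ witnesses $q_T\subseteq_{\mathcal O}p$.

Let $Z$ consist of the atoms of $q_T$, together with $\exists R(u)$ and $\exists R^-(v)$ for each role atom $R(u,v)$ of $q_T$. Then $Z\subseteq Q$, $|Z|\le3n$, and every assertion of $Q$ is implied by a member of $Z$ of the same arity. For $\alpha\in p\setminus\{\top(x)\}$, choose such a member $\beta_\alpha$ with $\beta_\alpha\vdash e(\alpha)$. Then $h(\beta_\alpha)\vdash\alpha$. Moreover, $h(\beta_\alpha)$ mentions the same individuals as $\alpha$ and so belongs to $H$. By (S4), $\alpha$ and $h(\beta_\alpha)$ imply each other. By (S3), the map $\alpha\mapsto\beta_\alpha$ is therefore injective. ∎

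The proof of Lemma 4 needs two auxiliary lemmas. Fix a state $(H,p)$. The first says that splitting creates no second copy of $p$ at $x$.

**Lemma 8.** *Let $f:p\to\mathcal U_{H^*}$ be a homomorphism such that $f(x)=x$ and $\pi\circ f$ is the identity. Then $f$ is the identity.*

*Proof.* Since $\pi$ sends anonymous traces and all $y^R$ to anonymous traces, $f(y)$ is $y$, $y^+$, or some $y^\alpha$. Suppose that $f(y)=y^\alpha$, with $y$ as deep as possible. If $\alpha=B(y)$, then $f(\alpha)$ is forbidden. If $\alpha=R(y,z)$, then $f(z)\in\{z,z^+\}$, and again $f(\alpha)$ is forbidden. Hence $f(y)\in\{y,y^+\}$ for all $y$. Since $R(y,z^+)$ is forbidden for all $R(y,z)\in\Gamma_y$, the equality $f(x)=x$ propagates from the root to all of $p$. ∎

Let $q'$ be an ELIQ and $h:\mathrm{cl}(q')\to\mathcal U_H$ a homomorphism. A variable $u$ with $h(u)=y\in\mathrm{ind}(p)$ is *full* if there is a homomorphism $e:p_y\to\mathrm{cl}(q')$ such that $e(y)=u$ and $h\circ e$ is the identity. An atom $\alpha\in\Gamma_y$ is a *defect* of $u$ if

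- $\alpha=B(y)$ and $B(u)\notin\mathrm{cl}(q')$, or
- $\alpha=R(y,z)$ and there is no full $v$ with $h(v)=z$ and $R(u,v)\in\mathrm{cl}(q')$.

Since $p$ is a tree, $u$ is full iff it has no defect.

Now let $h$ be a match in $H$, and let $L$ be the union of the images of its sections. All variables in $L$ are full, and $x_T\in L$ by (S2). With $y$ ranging over $\mathrm{ind}(p)$ and $\rho$ over possibly empty words of roles, define
$$\hat h(u)=\begin{cases}
y^+&\text{if }h(u)=y,\ u\text{ is full, and }u\notin L,\\
y^\alpha&\text{if }h(u)=y\text{ and }u\text{ is not full, with }\alpha\text{ a chosen defect of }u,\\
y^R\rho&\text{if }h(u)=yR\rho,\\
h(u)&\text{otherwise.}
\end{cases}$$
Thus $\pi\circ\hat h=h$, and $\hat h(u)\in\mathrm{ind}(p)$ iff $u\in L$.

**Lemma 9.** *If $Y$ is a set of open assertions that is disjoint from $\hat h(Q)$, then $\hat h$ is a match in $H^*\ominus Y$.*

*Proof.* We have $\hat h(x_T)=x$. We first show that $\hat h(Q)$ contains no forbidden assertion. A variable that is sent to $y^\alpha$ has defect $\alpha$, and a variable that is sent to $z$ or $z^+$ is full. This excludes the forbidden assertions that mention some $y^\alpha$. Suppose that $R(y,z)\in\Gamma_y$ and that $R(u,v)\in Q$ is sent to $R(y,z^+)$. Then $u=e(y)$ for a section $e$, and $v$ is full. Redefine $e$ on $p_z$ by a homomorphism that witnesses the fullness of $v$. The result is a section, since $R(y,z)$ is the only atom that joins $p_z$ to the rest of $p$. Thus $v\in L$, contradicting $\hat h(v)=z^+$.

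So $\hat h(Q)$ is a closed set that is disjoint from $X\cup Y$, and $\pi$ maps it into $\mathcal U_H$. Those of its assertions that mention no anonymous trace therefore belong to $H^*\ominus Y$.

Every other assertion of $\hat h(Q)$ lies in the tree of traces rooted at an individual $c$ that is some $y^R$ or belongs to $\mathrm{ind}(H)\setminus\mathrm{ind}(p)$. No concept assertion about such a $c$ is forbidden or open. Hence $c$ has the same concept assertions in $H^*\ominus Y$ as $\pi(c)$ has in $\mathcal U_H$. It follows that $\pi$ is an isomorphism between the trees of traces rooted at $c$ and at $\pi(c)$, so these assertions belong to $\mathcal U_{H^*\ominus Y}$ as well. ∎

**Proof of Lemma 4.** Write $K_i$ for $K_i(H)$. Point 1 follows from (S1) and Lemma 9 with $Y=\emptyset$.

For Point 2, let $g$ be any match in $K_i$. Then $h=\pi\circ g$ is a match in $H$, and so it has a section. For every section $e$ of $h$, Lemma 8 shows that $g\circ e$ is the identity, that is, $e$ is a section of $g$. This proves (S2). Condition (S3) is unchanged, and (S4) is inherited because the restriction of $K_i$ to $\mathrm{ind}(p)$ is contained in $H$.

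For Point 3, let $g$ be any match in $K_{i-1}$. Put $h=\pi\circ g$, and define $L$ and $\hat h$ as above. We claim that
$$\hat h(u)\in\mathrm{ind}(H)\quad\text{implies}\quad g(u)=\hat h(u).\tag{$*$}$$
If $u\in L$, this holds because every section of $h$ is a section of $g$. Otherwise $\hat h(u)=h(u)\in\mathrm{ind}(H)\setminus\mathrm{ind}(p)$, and such an individual is its own only preimage under $\pi$.

By $(*)$, the set $\hat h(Q)$ contains none of $\gamma_1,\dots,\gamma_{i-1}$. As there is no match in $K_i$, Lemma 9 shows that it contains $\gamma_i$. So there is a $\beta\in Q$ with $\hat h(\beta)=g(\beta)=\gamma_i$. In particular, $\gamma_i\in K_{i-1}$. Since $\gamma_i$ is open, some variable $u$ of $\beta$ lies in $L$. Let $y=h(u)$, and let $e$ be a section of $h$ with $e(y)=u$. There are three cases.

- $\beta=B(u)$. Then $\gamma_i=B(y)$, and $e$ is also a section of $g$ for the ELIQ $p\cup\{\gamma_i\}$.

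- $\beta=R(u,v)$ with $v\notin L$. Then $\gamma_i=R(y,b)$ with $b\notin\mathrm{ind}(p)$, so $p\cup\{\gamma_i\}$ is an ELIQ. By $(*)$ we have $g(v)=b$. Setting $e(b)=v$ thus yields a section of $g$ for this ELIQ.

- $\beta=R(u,v)$ with $v\in L$. We show that this is impossible. Take a section of $h$ whose image contains the deeper one of $u$ and $v$. This image is connected and contains $x_T$. As $q_T$ is a tree, the edge between $u$ and $v$ is the image of an edge of $p$. So, with $z=h(v)$, there is an atom $S(y,z)\in p$ such that $S(u,v)\in Q$. Let $T(u,v)$ be the unique atom of $q_T$ on this edge. It implies both $S(u,v)$ and $\beta$. Now $T(y,z)\in H$ implies $S(y,z)$, and (S4) gives $S(y,z)\vdash T(y,z)\vdash\gamma_i$. Then $\gamma_i\in\mathrm{cl}(p)$, although $\gamma_i$ is open.

Since $K_{i-1}$ has a match and $g$ was arbitrary, $p\cup\{\gamma_i\}$ is an ELIQ and (S1) and (S2) hold. Condition (S3) holds because $\gamma_i\notin\mathrm{cl}(p)$. By Point 2, it remains to check (S4) for $\gamma_i$. Let $\delta\in K_{i-1}$ have the same arity as $\gamma_i$, with $\delta\vdash\gamma_i$. Then $\delta$ mentions the same individuals as $\gamma_i$ and is not in $\mathrm{cl}(p)$, so it is open. Thus $\delta=\gamma_j$ for some $j\ge i$. By the choice of the order, $\gamma_i\vdash\delta$. ∎

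**Proof of Lemma 5.** Give *level* $0$ to the individuals in $\mathrm{ind}(H_0)\setminus\mathrm{ind}(p)$, and level $\ell$ to those created in passing from $H_{\ell-1}$ to $H_\ell$. The individuals of $p$ have no level.

Let $\ell\ge1$. All open assertions of $H_{\ell-1}$ are missing from $H_\ell$. Hence the restriction of $H_\ell$ to $\mathrm{ind}(p)$ is $\mathrm{cl}(p)$, and in $H_\ell$ all neighbors of $p$ outside $p$ have level $\ell$. By the definition of splitting, the neighbors of an individual of level $\ell+1$ therefore belong to $p$ or have level at least $\ell$. Later splits preserve this, as they add no edges between existing individuals.

Let $t=|q|+1$. A path from $x$ in $H_t$ can leave $p$ only to level $t$, and afterwards loses at most one level per step until it reaches level $1$. Within $|q|$ steps, it thus meets no level below $2$. Let $H'_\ell$ be the restriction of $H_\ell$ to $\mathrm{ind}(p)$ and the individuals of level at least $2$. The depth of $q$ is at most $|q|$, and anonymous traces provide no shortcuts between individuals. So if $q$ holds in $(H_t,x)$, then it holds in $(H'_t,x)$.

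For each $\ell\ge1$, the map $\pi$ is a homomorphism from $H'_{\ell+1}$ to $\mathcal U_{H'_\ell}$ that fixes $x$. Moreover, $H'_1=\mathrm{cl}(p)$. By Lemma 1, $q$ then holds in $(p,x)$, contrary to the assumption. ∎

**Proof of Lemma 6.** By Lemma 3, a split adds $O(n\sigma)$ individuals. There are at most $3n$ extensions of $p$, and each retains the results of at most $n+1$ splits. So every ABox of a search sequence, up to the index $j$ that is sought, has at most $M=2s+O(n^3\sigma)$ individuals. Each $H_t$ among these has $O(\sigma M^2)$ assertions, and thus $j=O(n\sigma M^2)$.

For the first statement, query $\mathcal A_1,\mathcal A_2,\mathcal A_4,\dots$ until the answer is 'no', and then use binary search. This takes $O(\log(j+1))=O(\log(n\sigma s))$ queries, all with index at most $2j$. Each $\mathcal A_i$ results from at most $i+1$ splits and $i$ deletions, so the time is polynomial.

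For the second statement, keep a guess $n'$ for the size of the target, initially $1$. Let $V$ be the set of ELIQs over $\Sigma$, up to isomorphism, that have at most $n'$ atoms, hold at the root of the seed, and agree with all answers so far. Whenever $V$ is empty, double $n'$. Since $q_T\in V$ as soon as $n'\ge n$, we always have $n'<2n$. A depth-first traversal encodes a member of $V$ by at most $2n'$ letters, each a basic concept, a role, or a return to the parent. Hence $|V|\le(4\sigma+3)^{2n'}$.

In Step 3, the run so far is also a correct run for each target $q\in V$. So each $q\in V$ has a least index $j(q)\ge1$ at which it fails, and this index is polynomially bounded as above. Let $j$ be a median of the values $j(q)$, counted with multiplicity, and query $\mathcal A_{j-1}$ and $\mathcal A_j$.

- If the answers are 'yes' and 'no', then Step 3 is complete.
- If both are 'yes', then all $q$ with $j(q)\le j$ leave $V$.
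- If both are 'no', then all $q$ with $j(q)\ge j$ leave $V$.

In the last two cases, $V$ is at least halved and we repeat. The first case occurs at most $3n$ times. The other two occur at most $1+2n'\log(4\sigma+3)$ times for each value of $n'$. Summing over the powers of two below $2n$ gives $O(n\log\sigma)$ queries. ∎

## C Proofs for Section 5

**Proof of Lemma 7.** Let $(H,p)$ be the final state of the run. We have $p\equiv_{\mathcal O}q$, and every match in $p$ has a section because $\mathcal U_p\subseteq\mathcal U_H$.

Let $\alpha\in\Gamma_x$. Define $\pi:G_\alpha\to\mathcal U_p$ to fix $p$, to send each $y^\beta$ to $y$, and to send each variable $c$ from (c) to the corresponding trace $yR$. This is a homomorphism, and $F_\alpha$ maps onto $G_\alpha$. Hence both are satisfiable and $q\subseteq_{\mathcal O}F_\alpha$.

*Claim 1.* $q$ does not hold in $(G_\alpha,x^\alpha)$. Consequently, $F_\alpha\not\subseteq_{\mathcal O}q$.

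*Proof of Claim 1.* Suppose that a homomorphism $g:\mathrm{cl}(q)\to\mathcal U_{G_\alpha}$ sends the root to $x^\alpha$. The match $\pi\circ g$ has a section $e$. Put $f=g\circ e$. Then $\pi\circ f$ is the identity and $f(x)=x^\alpha$. Choose $y$ as deep as possible such that $f(y)=y^\beta$ for some $\beta$.

If $\beta=B(y)$, then some assertion of $G_\alpha$ implies $B(y^\beta)$. The assertions from (a)–(c) do not, by their side conditions. The only other assertion that can mention $y^\beta$ is the copy, from (d), of the edge between $y$ and its parent. That edge entered $p$ before $\beta$, so it does not imply $\beta$ by (S3).

If $\beta=R(y,z)$, then $f(z)=z$ by the choice of $y$. But no assertion joins $y^\beta$ and $z$, since (b) omits $\beta$. Both cases are impossible, which proves the claim.

*Claim 2.* If $q'$ is an ELIQ with $q\subseteq_{\mathcal O}q'\not\subseteq_{\mathcal O}q$, then $F_\alpha\subseteq_{\mathcal O}q'$ for some $\alpha\in\Gamma_x$.

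*Proof of Claim 2.* As $q'$ holds in $(p,x)$, it uses only symbols from $\Sigma$, and some homomorphism $h:\mathrm{cl}(q')\to\mathcal U_p$ sends its root to $x$. The root is not full, since otherwise $q'\subseteq_{\mathcal O}p$. So it suffices to show the following by induction on the height of $u$: if $h(u)=y\in\mathrm{ind}(p)$ and $\alpha$ is a defect of $u$, then $q'_u$ holds in $(F_\alpha,y^\alpha)$.

Whenever $B(u)\in\mathrm{cl}(q')$, we have $B(y)\in\mathrm{cl}(p)$, and $B(y)\not\vdash\alpha$ because $\alpha$ is a defect of $u$. Thus (a) provides the concept atoms of $u$. Now let $R(u,v)\in q'$ with $v$ a child of $u$. By the same observation, $\exists R(y)\in\mathrm{cl}(p)$ and $\exists R(y)\not\vdash\alpha$. Without role inclusions, a satisfiable role is subsumed by no other role. This leaves three cases.

- $h(v)=yR$. Then (c) provides an $R$-successor $c$ of $y^\alpha$. Sending $p$ to the accompanying copy and $yR\rho$ to $c\rho$ gives a homomorphism from $\mathcal U_p$ to $\mathcal U_{F_\alpha}$. So $q'_v$ holds at $c$.
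- $h(v)=z$ with $R(y,z)\in p\setminus\{\alpha\}$. Then $R(y,z)\not\vdash\alpha$, and $q'_v$ holds at the copy of $z$ provided by (b).
- $h(v)=z$ with $R(y,z)=\alpha$. Then $v$ is not full and has a defect $\beta\in\Gamma_z$. By induction, $q'_v$ holds at the successor $z^\beta$ provided by (d).

This proves Claim 2.

The two claims show that the $F_\alpha$, $\alpha\in\Gamma_x$, form a frontier. By Claim 1, $q$ fits the examples. If an ELIQ $q'$ fits them as well, then $q\subseteq_{\mathcal O}q'$ by the positive example. If $q'\not\subseteq_{\mathcal O}q$, then by Claim 2 it holds in some $(F_\alpha,x^\alpha)$, and thus in the negative example $(G_\alpha,x^\alpha)$. Hence $q'\equiv_{\mathcal O}q$. ∎

**Proof of Theorem 5.** Let $C=A_1\sqcap\dots\sqcap A_n$ and
$$q=C\sqcap\exists r_1.\top\sqcap\dots\sqcap\exists r_n.\top,\qquad \mathcal O=\{\top\sqsubseteq\exists r_j\mid n<j\le n+k\}.$$
For $1\le i\le n$, let $q_i$ be the conjunction of all $A_l$ with $l\ne i$ and of all $\exists r_j.\exists r_j^-.C$ with $1\le j\le n+k$. Then $q\subseteq_{\mathcal O}q_i$. Since $\mathcal O$ derives no concept names, $q_i\not\subseteq_{\mathcal O}q$.

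Call $(\mathcal A,a)$ an *$i$-witness* if $q_i$ holds in it and $q$ does not. For each $i$, every frontier of $q$ contains an $i$-witness. So does every unique characterization, because $q_i$ holds in all its positive examples. In an $i$-witness, $a$ satisfies all $A_l$ with $l\ne i$. It does not satisfy $A_i$, since $q_i\sqcap A_i$ implies $q$. Witnesses for different $i$ are therefore distinct.

Let $(\mathcal A,a)$ be an $i$-witness. For each $j\le n+k$, there are elements $b_j,c_j$ of $\mathcal U_{\mathcal A}$ with $r_j(a,b_j)$ and $r_j(c_j,b_j)$ such that $c_j$ satisfies $C$. Anonymous traces satisfy no concept names, so $c_j$ is an individual, and $c_j\ne a$. Being adjacent to two individuals, $b_j$ is an individual too. Thus $\mathcal A$ contains the $n+k$ assertions $r_j(a,b_j)$.

If $\mathcal A$ is an ELIQ with root $a$, then the $b_j$ are distinct children of $a$, and $c_j$ is a child of $b_j$. The $c_j$ are then distinct, and each has $n$ concept atoms. So $\mathcal A$ has at least $n(n+k)$ atoms. Summing over $i$ gives both bounds. ∎
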